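\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumptions}{Assumptions}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\F}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{\bf Least squares in stationary community-$\alpha$ GNAR models: finite-sample bounds that are uniform over networks and coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalised network autoregressive (GNAR) models are often fitted by least squares to many short time series. The finite-sample bound of Nason, Salnikov and Cortina-Borja for the community-$\alpha$ model treats the design as fixed, while random-design bounds for restricted vector autoregressions deteriorate with persistence and with hubs. We show that stationarity removes this dependence. For a community with $q$ coefficients, and sub-Gaussian innovations with finite Fisher information, the total in-sample squared error is $O\{q^2\log(q/\delta)\}$ with probability $1-\delta$. This holds for every network, every realisation length and all stationary coefficients. We deduce an explicit bound on the parameter error, which for one-lag models of fixed order is minimax rate optimal on every network. A stationary example shows that the factor $q^2$ is necessary. For sparse networks away from the stationarity boundary we obtain the optimal rate, which is linear in $q$.
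\end{abstract}

\noindent{\it Keywords:} network time series, finite sample bounds, random design, self-normalised martingales, Tur\'an's inequality.

\section{Introduction}

Network autoregressions describe a large collection of time series through a few coefficients that are shared between nodes; see Zhu et al.\ (2017) and Knight et al.\ (2020). Nason, Salnikov and Cortina-Borja (2025), hereafter NSC, let these coefficients vary between known communities, and fit the resulting community-$\alpha$ GNAR model to fifty-one series of length twelve. Their main result, Theorem~2 of that paper, is a finite-sample bound for the least-squares estimator. It is meant to show that many nodes can compensate for a short realisation.

That theorem imposes conditions on the realised design matrix and then treats the matrix as fixed. In an autoregression the design is built from the same innovations that form the regression errors. We account for this feedback, make no assumption on the design, and determine, up to a factor logarithmic in the number of coefficients, how large the error can be in a stationary model.

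\subsection{Contribution and paper structure}

Section~\ref{sec:model} writes the model as one regression per community and compares existing bounds with ours. Section~\ref{sec:results} contains the results. Theorem~\ref{th:main} bounds the in-sample error by a quantity that depends only on the number of coefficients, the confidence level and the noise law. It also gives a parameter bound in terms of the network weights, which can apply with a single time-step in the regression. Theorem~\ref{th:minimax} is a minimax lower bound. Theorem~\ref{th:square} shows that the quadratic dependence on the number of coefficients is real, so the fixed-design scaling fails for some stationary GNAR processes. Proofs are in the appendices.

The main new step is Proposition~\ref{prop:past}. It says that, even when the Gram matrix does not concentrate, the unobserved past of the process predicts it up to a factor that is free of the network and the coefficients.

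\subsection{Review of GNAR models}

Let $X_t\in\mathbb R^d$ be indexed by the nodes $[d]=\{1,\dots,d\}$ of a static graph. Node $l$ is an $r$-stage neighbour of node $i$ if their graph distance is $r$. The weights $w_{il}\ge0$ are constant in time, and for each $i$ and $r$ they sum to at most one over the $r$-stage neighbours $l$ of $i$. We put $w_{il}=0$ if $i=l$ or if the distance exceeds the largest stage in the model. A GNAR model regresses $X_{i,t}$ on its own lags and on lagged weighted sums over its $r$-stage neighbours. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order.

\section{The community-$\alpha$ GNAR model}\label{sec:model}

\subsection{One regression for each community}

The nodes are partitioned into communities $K_1,\dots,K_C$ of sizes $d_1,\dots,d_C$. Community $c$ has maximum lag $p_c$ and coefficient vector $\theta_c\in\mathbb R^{q_c}$, and its coordinates satisfy
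\begin{equation}\label{eq:model}
 X_t^{(c)}=\sum_{j=1}^{q_c}\theta_{c,j}M_jX_{t-k_j}+u_t^{(c)} .
\end{equation}
The lags $k_j\in[p_c]$ and the $d_c\times d$ matrices $M_j$ are known, and we suppress their dependence on $c$. For an autoregressive coefficient $\alpha$, the matrix $M_j$ consists of the rows of $I_d$ in $K_c$. For a within-community coefficient $\beta$ or an interaction coefficient $\gamma$, it has entry $w_{il}$ when $i\in K_c$ and $l$ is an $r$-stage neighbour of $i$ in a given community $K_{\tilde c}$, and is zero elsewhere. Terms with $M_j=0$ are omitted. Each lag has an $\alpha$, so $p_c\le q_c$. Matrices that belong to the same lag have disjoint supports.

Together these equations form a vector autoregression $X_t=\sum_{k=1}^p\Phi_kX_{t-k}+u_t$, where $p=\max_cp_c$. We label the $T$ observations $X_{1-p},\dots,X_n$, so that $n=T-p\ge1$. Stacking \eqref{eq:model} over $t\in[n]$ gives a regression with an $nd_c\times q_c$ design matrix $R_c$. The estimator of NSC consists of the least-squares solutions $\hat\theta_c$ of these $C$ regressions. If a solution is not unique, any one may be taken.

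\subsection{Comparison with other error bounds}

Put $N=n\min_cd_c$ and $\lambda=\min_c\lambda_{\min}(R_c^TR_c)$. NSC assume that $\lambda\ge(\tau N)^{1/2}$ and that all columns of the design have norm at most $\Gamma N^{-1/2}$. At a fixed confidence level, their bound on $\|\hat\theta-\theta\|^2$ has order
\begin{equation}\label{eq:nsc}
 \frac{\sigma^2\Gamma^2}{\tau}\cdot\frac{C\max_cq_c\,\log(\sum_cq_c)}{n\min_cd_c}.
\end{equation}
There are two difficulties. First, the design contains lagged responses, so the innovations are no longer independent and centred once we condition on it. Second, $\lambda$ is at most the squared norm of any column. The two assumptions therefore force $\Gamma^2/(\tau N)\ge N/\lambda$, which does not tend to zero in a fixed model. We compare our results with the favourable reading of \eqref{eq:nsc} in which the first factor is a constant.

The closest random-design results concern linearly restricted one-lag vector autoregressions started at zero. Zheng and Cheng (2021), building on Simchowitz et al.\ (2018), obtain bounds involving the log-determinant $\mathcal L$ of the ratio of an upper to a lower bound on the Gram matrix. They also cover unit roots, which we do not. Tyagi and Efimov (2023) obtain bounds involving $J=\sum_{s\ge0}\|\Phi_1^s\|$, a quantity introduced by Jedra and Proutiere (2020). Neither $\mathcal L$ nor $J$ is bounded over stationary GNAR models of a fixed order. For example, on a star with equal weights and a fixed non-zero network coefficient, $J$ grows at least as $\sqrt d$. Table~\ref{tab} summarises the comparison.

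\begin{table}[ht]
\centering
\caption{Orders of magnitude for one lag, one community and $q$ coefficients, with the noise law and confidence level fixed. The first row uses block length one. The effective size $m\ge1$ is defined in \eqref{eq:constants}; it can be proportional to $d$.}\label{tab}
\medskip
\begin{tabular}{lll}
Result & Bound on $n\|\hat\Phi_1-\Phi_1\|_F^2$ & Required $n$\\\hline
Zheng and Cheng & $q+\mathcal L$ & $q+\mathcal L+\log d$\\
Tyagi and Efimov & $qJ^2$ & $qJ^4$\\
Theorem~\ref{th:main}(b)(ii) & $q\log(2J)$ & $q\log(2qJ)/m$\\
Theorem~\ref{th:main}(b)(i) & $q^2\log(2q)$ & $q^2\log(2q)/m$
\end{tabular}
\end{table}

For unrestricted autoregressions, Zhou and Tu (2026) give sharp instance-specific bounds for sufficiently long or numerous trajectories, and Holberg and Ditlevsen (2023) give asymptotic inference that is uniform over a class of near-unit-root models. For general predictable designs, a logarithmic dependence on the size of the design cannot simply be dropped; see Lai and Wei (1982). Chen et al.\ (2026) obtain unregularised bounds under a smoothness condition, but these grow as the square root of the sample size.

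\section{Statistical efficiency of least squares}\label{sec:results}

\subsection{Assumptions and network constants}

\begin{assumptions}\label{as}
\leavevmode
\begin{enumerate}
\item[B.1] We have $\det(I_d-\sum_kz^k\Phi_k)\ne0$ for $|z|\le1$, and $X_t=\sum_{s\ge0}\Psi_su_{t-s}$, $t\in\mathbb Z$, is the stationary solution.
\item[B.2] The $u_t$ are i.i.d.\ with independent coordinates. For some $\sigma>0$ and $\nu\in(0,1]$, we have $E\exp(zu_{i,t})\le\exp(z^2\sigma^2/2)$ for all real $z$, and $\operatorname{var}(u_{i,t})\ge\nu\sigma^2$.
\end{enumerate}
\end{assumptions}

Assumption B.1 is the weaker of the two stationarity conditions in NSC. It follows from their simpler condition $\rho<1$, where $\rho=\max_c\sum_j|\theta_{c,j}|$. Assumption B.2 is their sub-Gaussian condition with non-degenerate variances.

If every $u_{i,t}$ has an absolutely continuous density $f_i$, let $\iota=\sigma^2\max_i\int(f_i')^2/f_i\ge1$ be the standardised Fisher information. Otherwise let $\iota=\infty$. For $N(0,\sigma^2I_d)$ noise, $\nu=\iota=1$.

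Let $h_l=1+\sum_iw_{il}$ measure the influence of node $l$. Put $D_c=I_d$ if $p_c=1$, and $D_c=(1+\rho)^2\diag(h_1,\dots,h_d)$ if $p_c>1$. For $\vt\in\mathbb R^{q_c}$ write $B_k(\vt)=\sum_{j:k_j=k}\vt_jM_j$, and define
\begin{equation}\label{eq:constants}
 g_j=\|M_jD_c^{-1/2}\|_F^2,\qquad
 m_c=\inf_{\vt\ne0}\frac{\sum_jg_j\vt_j^2}{\{\sum_k\|B_k(\vt)D_c^{-1/2}\|\}^2}.
\end{equation}
We interpret $g_j$ as the information on coefficient $j$ guaranteed by one time-step, and $m_c$ as the effective size of the community. By disjointness of supports, the numerator equals $\sum_k\|B_k(\vt)D_c^{-1/2}\|_F^2$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:m}
 m_c\ge\max\Big\{p_c^{-1},\ \Big(\sum_j\|M_jD_c^{-1/2}\|^2/g_j\Big)^{-1}\Big\}.
\end{equation}
Finally, let $A_c=\max_jE\|M_jX_t\|^2/(\sigma^2g_j)$. This is the only one of our constants that can diverge as bounded coefficients approach the stationarity boundary.

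\subsection{Error bounds}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as} hold. Fix a community $c$ and $\delta\in(0,1/2]$. Put $\ell=\log(2/\delta)$ and
\[
 \Lambda_c=q_c^2\log(2q_c\iota/\delta),\qquad \Lambda_c'=q_c\log(2+A_c\ell)+\ell .
\]
There are an absolute constant $\kappa_0$, and a constant $\kappa$ depending only on $\nu$, with the following properties.
\begin{enumerate}
\item[(a)] For every $n\ge1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:a}
 \|R_c(\hat\theta_c-\theta_c)\|^2\le\kappa_0\sigma^2\Lambda_c .
\end{equation}
\item[(b)] Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $nm_c\ge\kappa\Lambda_c$, and in addition the noise is Gaussian, or $p_c=1$, or $n\ge q_c$;
\item[(ii)] $nm_c\ge\kappa(\Lambda_c'+q_c\log q_c)$.
\end{enumerate}
Then, with probability at least $1-\delta$, we have $R_c^TR_c\succeq(\nu\sigma^2n/64)\diag(g_j)$ and
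\begin{equation}\label{eq:b}
 \sum_{j=1}^{q_c}g_j(\hat\theta_{c,j}-\theta_{c,j})^2\le\frac{\kappa\min(\Lambda_c,\Lambda_c')}{n}.
\end{equation}
\end{enumerate}
\end{theorem}

The right-hand side of \eqref{eq:a} does not involve $n$, $d$, the network, the coefficients or the orders of the other communities. Part (b) proves an eigenvalue bound of the kind that NSC assume. Under (ii) no density is needed. If (b) applies to all communities, then with probability at least $1-C\delta$,
\[
 \|\hat\theta-\theta\|^2\le\kappa\sum_{c=1}^C\frac{\min(\Lambda_c,\Lambda'_c)}{n\min_jg_j}.
\]

\begin{remark}\label{rem:global}
Take the global-$\alpha$ model with one lag, one stage, equal weights and $N(0,\sigma^2I_d)$ noise, on any graph without isolated nodes. For an absolute constant $\kappa_1$, all stationary $(\alpha,\beta)$ and $nm_1\ge\kappa_1\ell$,
\[
 d\,(\hat\alpha-\alpha)^2+\Big\{\sum_{i=1}^d\frac1{\deg(i)}\Big\}(\hat\beta-\beta)^2\le\frac{\kappa_1\ell}{n}
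\]
with probability at least $1-\delta$. Since $m_1\ge1$, a length $n\ge\kappa_1\ell$ suffices on every graph. The gain from additional nodes in estimating $\beta$ is measured by the sum of reciprocal degrees.
\end{remark}

\begin{corollary}\label{cor}
Let Assumptions~\ref{as} hold with $\rho\le\rho_0<1$. Suppose that $\max_lh_l\le h$, and that $\|M_j\|_F^2\ge\gamma_0d_c$ for all $c$ and $j$, where $\gamma_0>0$. There is a constant $\kappa'$, depending only on $(\nu,\rho_0,h,\gamma_0)$, such that if $nd_c\ge\kappa'q_c\{q_c\log(2q_c)+\ell\}$ for all $c$, then with probability at least $1-C\delta$,
\[
 \|\hat\theta-\theta\|^2\le\kappa'\sum_{c=1}^C\frac{q_c\log(2+\ell)+\ell}{nd_c}.
\]
\end{corollary}

For fixed $\delta$ this is of order $\sum_cq_c/(nd_c)$. Compared with \eqref{eq:nsc}, the logarithm of the number of coefficients has gone, and each community is charged according to its own size. Large communities allow $T=p+1$.

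Write $\F_s$ for the $\sigma$-field generated by $u_t$, $t\le s$. The bounds involving $\Lambda_c$ rest on the following result.

\begin{proposition}\label{prop:past}
Let Assumptions~\ref{as} hold with $\iota<\infty$ and $n\ge q_c$, and let $-p_c\le s\le0$. Then $V=R_c^TR_c$ is almost surely invertible. For an absolute constant $\kappa_2$ and every $\delta\in(0,1/2]$, with probability at least $1-\delta$,
\[
 (2q_c\iota/\delta)^{-\kappa_2q_c}\,E(V\mid\F_s)\preceq V\preceq(5q_c/\delta)\,E(V\mid\F_s).
\]
\end{proposition}

The factor on the left is very small, but only its logarithm enters Theorem~\ref{th:main}. For $N(0,\sigma^2I_d)$ noise, $\sigma^{-2}E(V\mid\F_0)$ is the Fisher information of the conditional likelihood. Proposition~\ref{prop:past} and \eqref{eq:a} thus also bound the error in the norm defined by this information, by a constant depending only on $q_c$ and $\delta$.

\subsection{Sharpness of the bounds}

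\begin{theorem}\label{th:minimax}
Fix the network, weights and model order, and let $u_t\sim N(0,\sigma^2I_d)$. Let $\mathcal S$ be a non-empty set of coefficients of community $c$, let $\delta\in(0,1/4]$, and put
\[
 f_{\mathcal S}=\max_{j\in\mathcal S}\|M_j\|_F^2,\qquad L=|\mathcal S|+\log(1/\delta).
\]
Suppose that $Tf_{\mathcal S}\ge L\sum_{j\in\mathcal S}\max(1,\|M_j\|^2)$. For every estimator $\tilde\theta$ based on the $T$ observations, there is a stationary model with $\rho\le1/2$ under which
\[
 \Pr\Big\{\sum_{j\in\mathcal S}(\tilde\theta_{c,j}-\theta_{c,j})^2\ge\frac{2^{-14}L}{Tf_{\mathcal S}}\Big\}>\delta .
\]
\end{theorem}

Suppose that $T\ge2p$, so that $n$ and $T$ are comparable. If $p_c=1$, then $g_j=\|M_j\|_F^2$. Taking $\mathcal S=\{j\}$ shows that, for fixed $q_c$ and under the stated length conditions, \eqref{eq:b} is optimal for each coefficient in its dependence on $n$, $\delta$ and the network. The same holds with several lags when $\rho$ and the $h_l$ are bounded. Taking all coefficients, and using $\|M_j\|_F^2\le d_c$, shows that each term $q_c/(nd_c)$ in Corollary~\ref{cor} is optimal.

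Least squares cannot have such linear dependence on $q_c$ over all stationary models.

\begin{theorem}\label{th:square}
There are absolute constants $q_0$ and $\epsilon_0>0$ such that the following holds for every even $q\ge q_0$ and every $n\ge q^2$. There is a community-$\alpha$ GNAR model on a star, satisfying B.1 with $N(0,I_d)$ noise, in which $p_1=1$ and $q_1=q$, and in which with probability at least $1/2$,
\[
 \|R_1(\hat\theta_1-\theta_1)\|^2\ge\epsilon_0q^2
 \qquad\text{and}\qquad
 \|\hat\theta_1-\theta_1\|^2\ge\frac{\epsilon_0q^2}{n\min_jg_j}.
\]
\end{theorem}

Hence, at a fixed confidence level, $\Lambda_c$ is sharp up to the factor $\log q_c$ in both \eqref{eq:a} and \eqref{eq:b}. If the design could be treated as fixed, the first quantity in Theorem~\ref{th:square} would have a $\chi^2_q$ law. Conditioning can therefore understate the squared error by a factor of order $q$.

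\section{Conclusion}

For a fixed model order, least squares in a stationary community-$\alpha$ GNAR model has bounded in-sample error, however persistent the process and however irregular the network. The worst case grows quadratically with the number of coefficients, up to a logarithm.

We do not know whether that logarithm is needed. The example in Theorem~\ref{th:square} does not satisfy the stronger condition $\rho<1$. With several lags and unbounded influences $h_l$, we do not claim that the constants $g_j$ are optimal. Our argument uses time invariance, so it does not cover time-varying weights. The numerical constants have not been optimised and are not intended for building confidence sets.

\begin{center}{\Large\bf Supplementary Material}\end{center}
\begin{itemize}
\item {\bf Appendix~\ref{app:past}:} Proof of Proposition~\ref{prop:past}.
\item {\bf Appendix~\ref{app:bounds}:} Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor}.
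\item {\bf Appendix~\ref{app:lower}:} Proofs of Theorems~\ref{th:minimax} and~\ref{th:square}.
\end{itemize}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. {\it Adv.\ Neural Inf.\ Process.\ Syst.} 24.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. {\it Math.\ Res.\ Lett.} 8, 233--248.
\item Chen, F., Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.
\item Holberg, C. and Ditlevsen, S. (2023). Uniform inference for cointegrated vector autoregressive processes. arXiv:2306.03632.
\item Jedra, Y. and Proutiere, A. (2020). Finite-time identification of stable linear systems: optimality of the least-squares estimator. arXiv:2003.07937.
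\item Knight, M., Leeming, K., Nason, G. and Nunes, M. (2020). Generalized network autoregressive processes and the GNAR package. {\it J.\ Stat.\ Softw.} 96(5).
\item Kosov, E. (2018). Fractional smoothness of images of logarithmically concave measures under polynomials. {\it J.\ Math.\ Anal.\ Appl.} 462, 390--406.
\item Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. {\it Ann.\ Statist.} 10, 154--166.
\item Mikusheva, A. and S{\o}lvsten, M. (2023). Linear regression with weak exogeneity. arXiv:2308.08958.
\item Nason, G., Salnikov, D. and Cortina-Borja, M. (2025). Generalized network autoregressive modelling of longitudinal networks with application to presidential elections in the USA. arXiv:2503.10433.
\item Nickell, S. (1981). Biases in dynamic models with fixed effects. {\it Econometrica} 49, 1417--1426.
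\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. {\it Electron.\ Commun.\ Probab.} 18(82).
\item Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. {\it Proc.\ COLT}.
\item Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.
\item Tur\'an, P. (1984). {\it On a New Method of Analysis and its Applications}. Wiley.
\item Tyagi, H. and Efimov, D. (2023). Learning linear dynamical systems under convex constraints. arXiv:2303.15121.
\item Zheng, Y. and Cheng, G. (2021). Finite-time analysis of vector autoregressive models under linear restrictions. {\it Biometrika} 108, 469--489.
\item Zhou, Y. and Tu, S. (2026). CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270.
\item Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017). Network vector autoregression. {\it Ann.\ Statist.} 45, 1096--1123.
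\end{list}}

\appendix
\numberwithin{equation}{section}

\section{Predicting the Gram matrix from the past}\label{app:past}

Throughout the appendices we rescale so that $\sigma=1$. In Appendices~\ref{app:past} and~\ref{app:bounds} we fix a community and write $q,m,R,\Lambda,\Lambda'$ without the subscript $c$.

For $t\in\mathbb Z$ and $i\in K_c$, let $x_{t,i}\in\mathbb R^q$ have entries $[M_jX_{t-k_j}]_i$. This vector is $\F_{t-1}$-measurable. By B.1, its entries are linear forms $\langle a_{t,i,j},u\rangle$ in the innovations. The coefficient arrays $a_{t,i,j}\in\mathcal H=\ell^2(\mathbb Z\times[d])$ are absolutely summable and satisfy
\begin{equation}\label{eq:shift}
 a_{t,i,j}(s,l)=a_{0,i,j}(s-t,l).
\end{equation}
For an integer interval $U$, put $V_U=\sum_{t\in U}\sum_{i\in K_c}x_{t,i}x_{t,i}^T$, so that $V=V_{[n]}$.

For a list of rows $\tau=((t_1,i_1),\dots,(t_q,i_q))$, define the minor
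\[
 P_\tau(v)=\det\big(\langle a_{t_b,i_b,j},v\rangle\big)_{b,j\in[q]}=\langle\cT_\tau,v^{\otimes q}\rangle .
\]
Here $\cT_\tau\in\mathcal H^{\otimes q}$ is the symmetrisation of $\sum_\pi\operatorname{sgn}(\pi)\bigotimes_{b}a_{t_b,i_b,\pi(b)}$, the sum being over permutations of $[q]$. We write $\|\cT_\tau\|$ for its Hilbert--Schmidt norm.

We first show that the random minors are comparable with these norms. We then show that the norms cannot grow too quickly when one row is moved in time. The Cauchy--Binet formula turns this into a comparison of Gram matrices.

\subsection{The size of the minors}

The second part of the next lemma is a small-ball inequality of the type of Carbery and Wright (2001). Proving such inequalities by differentiating the density in one direction is a known device; see, for example, Kosov (2018).

\begin{lemma}\label{lem:minors}
We have $EP_\tau(u)^2\le(4q^3)^q\|\cT_\tau\|^2$. For any finite family of lists and any $\eta\in(0,1)$, with probability at least $1-\eta$,
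\[
 \sum_\tau P_\tau(u)^2\ge\beta_\eta\sum_\tau\|\cT_\tau\|^2,\qquad
 \beta_\eta=\frac12\Big(\frac{\eta}{6q^2\sqrt\iota}\Big)^{2q}.
\]
\end{lemma}

\begin{proof}
Lists with $\cT_\tau=0$ may be ignored. Let $e_1,\dots,e_r$, with $r\le q^2$, be an orthonormal basis for the span of the arrays in $P_\tau$. Each $\xi_k=\langle e_k,u\rangle$ is sub-Gaussian with parameter one, so $E\xi_k^{2q}\le2^{q+1}q!\le(4q)^q$. Since $P_\tau(u)^2\le\|\cT_\tau\|^2(\sum_k\xi_k^2)^q$, Jensen's inequality gives the first claim.

By the polarisation formula, each of the $r^q$ coordinates of $\cT_\tau$ in this basis has modulus at most $(q^q/q!)\sup_{\|v\|=1}|P_\tau(v)|$. Hence $\|\cT_\tau\|\le(eq)^q\sup_{\|v\|=1}|P_\tau(v)|$. By continuity there is a finitely supported unit vector $v$ with
\[
 |P_\tau(v)|\ge(3q)^{-q}\|\cT_\tau\| .
\]
Condition on the innovations outside the support of $v$, and let $f$ be the product density of the remaining ones. Their scores are independent and centred, so $\int|\partial_vf|\le\sqrt\iota$.

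On each line parallel to $v$, the map $z\mapsto P_\tau(u+zv)$ is a polynomial of degree $q$ with leading coefficient $P_\tau(v)$. Its modulus can be at most $\epsilon^q|P_\tau(v)|$ only within distance $\epsilon$ of one of its complex roots, and hence on a set of length at most $2q\epsilon$. On almost every such line, $f$ is bounded by half the integral of $|\partial_vf|$ along the line. Fubini's theorem gives
\[
 \Pr\big\{|P_\tau(u)|\le(\epsilon/3q)^q\|\cT_\tau\|\big\}\le q\epsilon\sqrt\iota .
\]
Take $\epsilon=\eta/(2q\sqrt\iota)$ and give the list $\tau$ weight $\|\cT_\tau\|^2$. By Markov's inequality, the lists for which this event occurs carry more than half the total weight with probability at most $\eta$. Summing over the other lists proves the second claim.
\end{proof}

\subsection{Moving one row in time}

We need a discrete form of Tur\'an's inequality for exponential sums; see Tur\'an (1984). We include a proof.

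\begin{lemma}\label{lem:turan}
Let $f(t)=\sum_{b=1}^qc_bz_b^t$ with $|z_b|=1$. Let $U$ be an interval of $n\ge q$ integers, and let $U'=U+s$ with $n\le|s|\le2n$. Then
\[
 \sum_{t\in U'}|f(t)|^2\le2^{13q}\sum_{t\in U}|f(t)|^2 .
\]
If $f$ vanishes on $U$, then it vanishes on $\mathbb Z$.
\end{lemma}

\begin{proof}
After a translation and a reflection, $U=[n]$ and $s<0$. Put $h=\lfloor n/q\rfloor\ge n/(2q)$. Given $t\in U'$, choose $t'\in((q-1)h,qh]$ congruent to $t$ modulo $h$, and set $\phi_0(k)=f(t'-kh)$. Then $\phi_0(0),\dots,\phi_0(q-1)$ are values of $f$ on $U$, and $f(t)=\phi_0(k^*)$ for some $0\le k^*\le5q$.

Define $\phi_b(k)=\phi_{b-1}(k+1)-z_b^{-h}\phi_{b-1}(k)$ for $b\in[q]$, so that $\phi_q\equiv0$. The quantity $\mu(k)=\max_{0\le b<q}|\phi_b(k)|$ satisfies $\mu(k+1)\le2\mu(k)$ and $\mu(0)\le2^{q-1}\max_{0\le k<q}|\phi_0(k)|$. Therefore
\[
 |f(t)|^2\le2^{12q}\sum_{t''\in U,\ t''\equiv t\ (\mathrm{mod}\ h)}|f(t'')|^2 .
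\]
Each residue class has at most $2q\le2^q$ members in $U'$, which proves the inequality. The last claim holds because $f$ satisfies a linear recurrence of order $q$ whose first and last coefficients are non-zero.
\end{proof}

Let $\cN(U',U)$ be the sum of $\|\cT_\tau\|^2$ over all lists with $t_1\in U'$, $t_2,\dots,t_q\in U$ and $i_1,\dots,i_q\in K_c$. Let $\cP(U',U)$ be the corresponding sum of $P_\tau(u)^2$.

\begin{lemma}\label{lem:move}
For $U$ and $U'$ as in Lemma~\ref{lem:turan}, we have $\cN(U',U)\le2^{13q}\cN(U,U)$ and $\cN(U,U)>0$.
\end{lemma}

\begin{proof}
Apply the Fourier transform in time to each factor of $\mathcal H^{\otimes q}$. This isometry sends $\cT_\tau$ to a continuous function of $(\omega_1,l_1),\dots,(\omega_q,l_q)\in[-\pi,\pi]\times[d]$. Fix this argument and the nodes $i_1,\dots,i_q$. By \eqref{eq:shift}, the value of the function is a linear combination of the terms
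\[
 \exp\Big(\mathrm i\sum_bt_b\omega_{\pi(b)}\Big),\qquad \pi\text{ a permutation of }[q],
\]
with coefficients that do not depend on $t_1,\dots,t_q$. As a function of any one $t_b$, it is thus an exponential sum with only the $q$ frequencies $\omega_1,\dots,\omega_q$. Apply Lemma~\ref{lem:turan} in $t_1$, sum over the other times and the nodes, and integrate. This proves the first claim.

Suppose that $\cN(U,U)=0$. The last part of Lemma~\ref{lem:turan}, applied to one time variable after another, gives $\cT_\tau=0$ for every list, whatever its times. We exhibit a list for which this fails. For each $j$, choose $(i_j,l_j)$ with $[M_j]_{i_jl_j}\ne0$ and put $t_j=2p_cj$. Let $y_t\in\mathbb R^d$ be the $l_j$th coordinate vector at time $t_j-k_j$, for $j\in[q]$, and zero at all other times. Put $v_t=y_t-\sum_k\Phi_ky_{t-k}$. Then $\langle a_{t,i,j},v\rangle=[M_jy_{t-k_j}]_i$. Because matrices with the same lag have disjoint supports, the matrix defining $P_\tau(v)$ is diagonal with non-zero diagonal entries.
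\end{proof}

\subsection{Proof of Proposition~\ref{prop:past}}

\begin{proof}
Let $U_+=[n]$ and $U_-=U_+-n-p_c$. Since $p_c\le q\le n$, Lemma~\ref{lem:move} applies to these intervals in either order. Write $V_-=V_{U_-}$, which is $\F_s$-measurable, and $\bar V=E(V\mid\F_s)$.

The Cauchy--Binet formula, applied to the constant and linear terms of $z\mapsto\det(V_U+zV_{U'})$, gives
\[
 \cP(U,U)=q!\det V_U,\qquad \cP(U',U)=(q-1)!\,\tr\{\operatorname{adj}(V_U)V_{U'}\}.
\]
Letting $\eta\to0$ in Lemma~\ref{lem:minors} shows that $V$ and $V_-$ are almost surely invertible, and hence so is $\bar V$. It follows that
\[
 \tr(V^{-1}V_-)=q\,\frac{\cP(U_-,U_+)}{\cP(U_+,U_+)},\qquad
 \tr(V_-^{-1}\bar V)=q\,\frac{E\{\cP(U_+,U_-)\mid\F_s\}}{\cP(U_-,U_-)} .
\]
Put $\eta=\delta/5$. Bound each numerator by Markov's inequality and the first part of Lemma~\ref{lem:minors}, and each denominator by the second part. By Lemma~\ref{lem:move}, with probability at least $1-4\eta$ both traces are at most
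\[
 b_0=\frac{q\,(4q^3)^q\,2^{13q}}{\eta\beta_\eta}.
\]
On that event $\bar V\preceq b_0V_-\preceq b_0^2V$, and $b_0^2\le(2q\iota/\delta)^{\kappa_2q}$ for an absolute $\kappa_2$. Finally, $E\tr(\bar V^{-1}V)=q$, so $V\preceq(q/\eta)\bar V$ with probability at least $1-\eta$.
\end{proof}

\section{Nonasymptotic bounds}\label{app:bounds}

Put $\Delta=\hat\theta_c-\theta_c$, $S=\sum_{t\in[n]}\sum_{i\in K_c}x_{t,i}u_{i,t}$ and $G=n\diag(g_j)$. The vector $R\Delta$ is the projection of the stacked noise on the column space of $R$. If $V$ is invertible, then $\|R\Delta\|^2=S^TV^{-1}S$.

\subsection{Bounding the in-sample error}

We use Theorem~1 of Abbasi-Yadkori et al.\ (2011). For predictable regressors, conditionally sub-Gaussian errors with parameter one and a fixed matrix $H\succ0$, it states that
\[
 S^T(V+H)^{-1}S\le\log\det(I_q+H^{-1}V)+2\log(1/\eta)
\]
with probability at least $1-\eta$. It applies here with the rows ordered first by time and then by node. By conditioning on $\F_0$, we may let $H$ be $\F_0$-measurable. Thus, outside an event of probability $\eta$,
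\begin{equation}\label{eq:sn}
 H\preceq V\quad\Longrightarrow\quad
 \|R\Delta\|^2\le2q\log\{1+\tr(H^{-1}V)/q\}+4\log(1/\eta).
\end{equation}
We also use the following standard fact. If $\Pi$ is a fixed orthogonal projection of rank $r$ acting on the innovations, and $\zeta$ is an independent standard Gaussian vector in its range, then
\begin{equation}\label{eq:proj}
 Ee^{\|\Pi u\|^2/4}=Ee^{\langle\zeta,u\rangle/\sqrt2}\le Ee^{\|\zeta\|^2/4}=2^{r/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
We may assume $\iota<\infty$. Suppose first that $n\ge q$. Proposition~\ref{prop:past} with $s=0$ gives $\bar V/b\preceq V\preceq a\bar V$ with probability at least $1-\delta/2$. Here $a$ and $b$ are deterministic, and $\log(ab)$ is at most an absolute multiple of $q\log(2q\iota/\delta)$. Apply \eqref{eq:sn} with $H=\bar V/b$ and $\eta=\delta/2$, noting that $\tr(H^{-1}V)\le qab$.

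Now suppose that $n<q$. Let $\Pi_t$ project on the column space of the block of $R$ at time $t$. It is $\F_{t-1}$-measurable and has rank at most $q$. The column space of $R$ lies in the direct sum of these spaces, so $\|R\Delta\|^2\le\sum_t\|\Pi_tu_t^{(c)}\|^2$. Successive conditioning in \eqref{eq:proj} gives $E\exp(\|R\Delta\|^2/4)\le2^{nq/2}\le2^{q^2/2}$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Lower bounding the design in one direction}

\begin{lemma}\label{lem:laplace}
There is an absolute constant $\epsilon_1>0$ with the following property. Let $\xi$ have independent coordinates that satisfy the two inequalities in B.2. Let $Q$ and $N$ be fixed matrices with $QQ^T\succeq NN^T$, and let $y$ be a fixed vector. If $\lambda\ge0$ and $\lambda\|N\|^2\le\epsilon_1\nu$, then
\[
 E\exp(-\lambda\|Q\xi+y\|^2)\le\exp(-\lambda\nu\|N\|_F^2/4).
\]
\end{lemma}

\begin{proof}
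The singular values of $Q$ dominate those of $N$. Multiplying $Q$ and $y$ on the left by a contraction can only increase the expectation, so we may assume that $Q$ and $N$ have the same non-zero singular values.

Let $\xi'$ be an independent copy of $\xi$, and put $Z=\|Q(\xi-\xi')\|^2/2$. Then $Z\le\|Q\xi+y\|^2+\|Q\xi'+y\|^2$, so the square of the expectation is at most $Ee^{-\lambda Z}$. Also $EZ\ge\nu\|N\|_F^2$. The Hanson--Wright inequality (Rudelson and Vershynin, 2013), in its moment generating function form, gives an absolute $\kappa_3$ such that
\[
 Ee^{-\lambda(Z-EZ)}\le\exp(\kappa_3\lambda^2\|Q^TQ\|_F^2)\qquad\text{when }\kappa_3\lambda\|Q\|^2\le1 .
\]
Use $\|Q^TQ\|_F^2\le\|N\|^2\|N\|_F^2$ and take $\epsilon_1=1/(2\kappa_3)$.
\end{proof}

From now on let $\lambda=\epsilon_1\nu nm$. We claim that, whenever $\vt^TG\vt=1$,
\begin{equation}\label{eq:point}
 E\{\exp(-\lambda\vt^TV\vt)\mid\F_{-p_c}\}\le e^{-\lambda\nu/4}.
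\end{equation}

If $p_c=1$, then $B=B_1(\vt)$ has $\|B\|_F^2=1/n$ and $\|B\|^2\le1/(nm)$. Moreover $\vt^TV\vt=\sum_{t=1}^n\|BX_{t-1}\|^2$, and $X_{t-1}-u_{t-1}$ is $\F_{t-2}$-measurable. Applying Lemma~\ref{lem:laplace} with $Q=N=B$, conditionally on $\F_{t-2}$ for $t=n,\dots,1$, proves \eqref{eq:point}.

If $p_c>1$, stack $X_{1-p_c},\dots,X_{n-1}$ into $\mathbf X$ and the corresponding innovations into $\mathbf u$. Then $(I-\boldsymbol\Phi)\mathbf X-\mathbf u$ is $\F_{-p_c}$-measurable, where $\boldsymbol\Phi$ is the strictly lower triangular block matrix built from the $\Phi_k$. The absolute row sums of $\boldsymbol\Phi$ are at most $\rho$, and the absolute sum of a column belonging to node $l$ is at most $\rho h_l$. The Cauchy--Schwarz inequality gives $\|\boldsymbol\Phi x\|^2\le\rho^2\sum_{t,l}h_lx_{l,t}^2$. With $\mathbf D=I\otimes D_c$, it follows that $\|(I-\boldsymbol\Phi)\mathbf D^{-1/2}\|\le1$, that is,
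\begin{equation}\label{eq:cov}
 (I-\boldsymbol\Phi)^{-1}(I-\boldsymbol\Phi)^{-T}\succeq\mathbf D^{-1}.
\end{equation}
Write $R\vt=\mathbf B(\vt)\mathbf X$, where each of the $n$ block rows of $\mathbf B(\vt)$ contains $B_1(\vt),\dots,B_{p_c}(\vt)$. The matrix $N=\mathbf B(\vt)\mathbf D^{-1/2}$ satisfies
\[
 \|N\|_F^2=1,\qquad \|N\|\le\sum_k\|B_k(\vt)D_c^{-1/2}\|\le(nm)^{-1/2}.
\]
By \eqref{eq:cov}, Lemma~\ref{lem:laplace} applies with $Q=\mathbf B(\vt)(I-\boldsymbol\Phi)^{-1}$, which proves \eqref{eq:point}. In both cases the argument also allows $\vt$ to be $\F_{-p_c}$-measurable.

\subsection{Jointly bounding all directions}

The next lemma adapts the covering argument of Simchowitz et al.\ (2018) to a net that depends on the past.

\begin{lemma}\label{lem:net}
Let $W\succeq0$ be a random $q\times q$ matrix, let $G_0\succ0$ be fixed, and let $H\succeq G_0$ be measurable for a $\sigma$-field $\F$. Suppose that $\Pr(\vt^TW\vt<\vt^TG_0\vt)\le\pi_0$ for every $\F$-measurable $\vt$. For constants $a,b\ge1$, outside an event of probability $(13\sqrt{ab})^q\pi_0$,
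\[
 W\preceq aH\ \text{ and }\ H\preceq b(W+G_0)\quad\Longrightarrow\quad W\succeq G_0/4 .
\]
\end{lemma}

\begin{proof}
Write $|\vt|_W=(\vt^TW\vt)^{1/2}$ and put $\epsilon=1/(6\sqrt{ab})$. Take a fixed $\epsilon$-net of the unit sphere with at most $(1+2/\epsilon)^q$ points, and multiply it by $H^{-1/2}$. Outside an event of the stated probability, $|\vt'|_{G_0}\le|\vt'|_W$ at every resulting point $\vt'$. Given $|\vt|_H=1$, choose $\vt'$ with $|\vt-\vt'|_H\le\epsilon$. Then
\[
 |\vt|_{G_0}\le|\vt'|_W+\epsilon\le|\vt|_W+2\sqrt a\,\epsilon\le|\vt|_W+\tfrac13(|\vt|_W+|\vt|_{G_0}),
\]
because $1\le\sqrt b\,(|\vt|_W+|\vt|_{G_0})$. Hence $|\vt|_{G_0}\le2|\vt|_W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Implied constants in this proof depend only on $\nu$. Put
\[
 \eta=\delta/6,\qquad G_0=\nu G/16,\qquad \pi_0=e^{-\lambda\nu/16}=\exp(-\epsilon_1\nu^2nm/16).
\]
By \eqref{eq:point} and Markov's inequality, $W=V$ satisfies the hypothesis of Lemma~\ref{lem:net} with $\F=\F_{-p_c}$.

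The trace $\tr(G^{-1}V)=\sum_{t,i,j}\langle a_{t,i,j},u\rangle^2/(ng_j)$ is a weighted sum of squares of unit-norm linear forms in $u$. Its total weight $w$ satisfies $w\le E\tr(G^{-1}V)/\nu\le qA_c/\nu$. Jensen's inequality and \eqref{eq:proj} give $E\exp\{\tr(G^{-1}V)/(4w)\}\le\sqrt2$. So, with probability at least $1-\eta$,
\begin{equation}\label{eq:trace}
 \tr(G_0^{-1}V)\le a_0:=1+64\nu^{-2}qA_c\log(\sqrt2/\eta).
\end{equation}
We now show, in three cases, that $V\succeq G_0/4$ with probability at least $1-2\eta$.

\smallskip\noindent$\bullet$ {\it Condition (ii).} Use \eqref{eq:trace} and Lemma~\ref{lem:net} with $H=G_0$, $a=a_0$ and $b=1$. We have $q\log(13\sqrt{a_0})+\log(1/\eta)=O(\Lambda'+q\log q)$. The exceptional probability in the lemma is therefore at most $\eta$ if $\kappa$ is large enough.

\smallskip\noindent$\bullet$ {\it Condition (i) with $n\ge q$.} Take $H=E(V\mid\F_{-p_c})$. Jensen's inequality in \eqref{eq:point} gives $H\succeq\nu G/4\succeq G_0$. Proposition~\ref{prop:past} gives $H/b\preceq V\preceq aH$ with probability at least $1-\eta$, where $q\log(13\sqrt{ab})+\log(1/\eta)=O(\Lambda)$. Apply Lemma~\ref{lem:net} as before.

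\smallskip\noindent$\bullet$ {\it Condition (i) with $n<q$.} Here $m\ge\kappa\Lambda/q\ge2q$. We construct a matrix $0\preceq W\preceq V$ such that
\begin{equation}\label{eq:W}
 EW\preceq G,\qquad E\exp(-\lambda\vt^TW\vt)\le e^{-\lambda\nu/8}\quad\text{whenever }\vt^TG\vt=1 .
\end{equation}
Lemma~\ref{lem:net} then applies with trivial $\F$, $H=G_0$, $b=1$ and $a=16q/(\nu\eta)$, since $W\preceq aG_0$ with probability at least $1-\eta$ by Markov's inequality.

If $p_c=1$, let $\Pi_t$ project on the orthogonal complement of the $q$ vectors $M_j(X_{t-1}-u_{t-1})$. This projection is $\F_{t-2}$-measurable. Define
\[
 \vt^TW\vt=\sum_t\|\Pi_tB_1(\vt)X_{t-1}\|^2=\sum_t\|\Pi_tB_1(\vt)u_{t-1}\|^2 .
\]
With $B=B_1(\vt)$ we have $1/n\ge\|\Pi_tB\|_F^2\ge\|B\|_F^2-q\|B\|^2\ge1/(2n)$. Successive use of Lemma~\ref{lem:laplace} gives \eqref{eq:W}.

If $p_c>1$, the noise is Gaussian, and \eqref{eq:cov} gives $\operatorname{cov}(\mathbf X)\succeq\nu\mathbf D^{-1}$. We may thus represent $\mathbf X=\mathbf D^{-1/2}\xi+y$, where $\xi\sim N(0,\nu I)$ is independent of $y$. Let $\Pi$ project on the orthogonal complement of $\{\mathbf B(\vt)y:\vt\in\mathbb R^q\}$, and define $\vt^TW\vt=\|\Pi\mathbf B(\vt)\mathbf D^{-1/2}\xi\|^2$. With $N$ as above, $1\ge\|\Pi N\|_F^2\ge1-q/(nm)\ge1/2$. Lemma~\ref{lem:laplace}, conditionally on $y$, gives \eqref{eq:W}.

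\smallskip
In all cases $V\succeq G_0/4=\nu G/64$ with probability at least $1-2\eta$. On this event, \eqref{eq:trace} and \eqref{eq:sn} with $H=G_0/4$ give $\|R\Delta\|^2=O(\Lambda')$, and part (a) gives $\|R\Delta\|^2=O(\Lambda)$. These three steps fail with total probability at most $3\eta$. Since $(\nu/64)\Delta^TG\Delta\le\|R\Delta\|^2$, we obtain \eqref{eq:b}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $I_d\preceq D_c\preceq4hI_d$, so $g_j\ge\gamma_0d_c/(4h)$. The row sums of $M_j$ are at most one and its column sums are at most $h$, so $\|M_j\|^2\le h$. By \eqref{eq:m}, $m_c\ge\gamma_0d_c/(4h^2q_c)$.

Let $v=\max_i(EX_{i,t}^2)^{1/2}$. Stationarity and Minkowski's inequality give $v\le1+\rho_0v$. Hence $E\|M_jX_t\|^2\le d_c/(1-\rho_0)^2$ and $A_c\le4h/\{\gamma_0(1-\rho_0)^2\}$. Since $q_c\log(2+\ell)\le q_c\log(2q_c)+\ell$, condition (ii) holds for large $\kappa'$. Apply \eqref{eq:b} to each community and sum.
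\end{proof}

\section{Lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{th:minimax}}

We use the usual reduction to testing; see Tsybakov (2009, Chapter~2).

\begin{proof}
Put $\epsilon^2=2^{-14}L/(Tf_{\mathcal S})$. Consider parameter vectors $\vt$ that vanish outside $\mathcal S$, including in all other communities, and satisfy $\|\vt\|\le8\epsilon$. The hypothesis gives $\sum_j|\vt_j|\max(1,\|M_j\|)\le1/16$. Thus $\rho\le1/2$, and the operator $(\boldsymbol\Phi x)_t=\sum_k\Phi_kx_{t-k}$ on $\mathcal H$ has norm at most $1/2$.

Put $\boldsymbol\Psi=(I-\boldsymbol\Phi)^{-1}=I+\boldsymbol\Phi\boldsymbol\Psi$, and let $\Pi$ restrict to the $T$ observed times. The data have covariance $\Sigma=\Pi\boldsymbol\Psi\boldsymbol\Psi^T\Pi^T\succeq(4/9)I$. Since $\|\boldsymbol\Psi\|\le2$ and $\|\boldsymbol\Phi\boldsymbol\Psi\|\le1$,
\[
 \|\Sigma-I\|_F\le3\|\Pi\boldsymbol\Phi\boldsymbol\Psi\|_F\le6\|\Pi\boldsymbol\Phi\|_F\le6(Tf_{\mathcal S})^{1/2}\|\vt\| .
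\]
Using $x-1-\log x\le(x-1)^2/x$, the Kullback--Leibler divergence between the laws of the data satisfies
\[
 \mathrm{KL}(\mathbb P_\vt,\mathbb P_0)\le\tfrac98\|\Sigma-I\|_F^2\le41\cdot64\cdot2^{-14}L<L/4 .
\]
By comparison of volumes, a maximal $2\epsilon$-separated subset of this ball that contains the origin has at least $4^{|\mathcal S|}-1\ge3^{|\mathcal S|}$ other points. For each point $\vt$, let $E_\vt$ be the event that the $\mathcal S$-coordinates of $\tilde\theta$ are at distance less than $\epsilon$ from $\vt$. These events are disjoint.

If the theorem failed, then $\mathbb P_\vt(E_\vt)\ge1-\delta$ at every point, and so some $\vt\ne0$ would have $\mathbb P_0(E_\vt)\le\delta3^{-|\mathcal S|}$. The data-processing inequality would give
\[
 \mathrm{KL}(\mathbb P_\vt,\mathbb P_0)\ge(1-\delta)\log(3^{|\mathcal S|}/\delta)-\log2\ge3L/4-\log2\ge L/4,
\]
which is a contradiction.
\end{proof}

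\subsection{Proof of Theorem~\ref{th:square}}

Partialling out persistent regressors correlates a predictable regressor with the current error. This is the mechanism behind the biases studied by Nickell (1981) and Mikusheva and S{\o}lvsten (2023). We amplify it with a filter whose gain is exponentially large on a narrow band of frequencies, which the other regressors then remove.

\begin{proof}
Put $k=q-2$, $\omega_0=k/(2e^2n)$ and $\epsilon=2k\omega_0/\pi=k^2/(\pi e^2n)$.

\smallskip\noindent$\bullet$ {\it Removing a band.} Fix distinct $\omega_1,\dots,\omega_{k/2}\in(0,\omega_0)$, and write $v_\omega=(e^{\mathrm it\omega})_{t\in[n]}$. Let $\Pi$ be the real projection on the orthogonal complement of the $k$ vectors $v_{\pm\omega_j}$. Interpolate $\omega\mapsto e^{\mathrm it\omega}$ by a polynomial at the points $\pm\omega_j$. By the Hermite--Genocchi formula, the error for $|\omega|\le\omega_0$ is at most $(2n\omega_0)^k/k!\le e^{-k}$. The Lagrange coefficients do not depend on $t$, so
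\begin{equation}\label{eq:band}
 \|\Pi v_\omega\|^2\le ne^{-2k}\qquad(|\omega|\le\omega_0).
\end{equation}

\noindent$\bullet$ {\it The filter.} On $[-\pi,\pi]$, let $f(\omega)=e^{2k-\epsilon}$ for $|\omega|\le\omega_0$ and $f(\omega)=e^{-\epsilon}$ otherwise. Then $f$ is even and $\int\log f=0$. The Szeg\H{o}--Kolmogorov factorisation gives a real square-summable sequence with $|1-\sum_{s\ge1}\psi_se^{\mathrm is\omega}|^2=f(\omega)$ almost everywhere. By \eqref{eq:band}, the vector $\zeta=(u_{1,t}-\sum_{s\ge1}\psi_su_{1,t-s})_{t\in[n]}$ satisfies
\[
 E\|\Pi\zeta\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\|\Pi v_\omega\|^2\,d\omega\le ne^{-\epsilon}\le n-k^2/25 .
\]
Choose $s^*\ge2$ so that truncating the filter at lag $s^*$ increases this expectation by at most one.

\smallskip\noindent$\bullet$ {\it The model.} Take a star on $q$ nodes with centre $1$, equal weights and one node in each community. Node $1$ is fitted with one lag and interacts with all leaves, so $q_1=q$ and $\min_jg_j=(q-1)^{-2}$. Its true coefficients are zero, so $X_{1,t}=u_{1,t}$. With $\eta=k/(10\sqrt n)$, let
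\[
 X_{2,t}=\eta^{-1}\sum_{s=2}^{s^*}\psi_sX_{1,t+1-s}+u_{2,t}.
\]
Assign two of the remaining $k$ nodes to each $\omega_j$, and for $r\in(0,1)$ let them follow
\[
 X_{l,t}=2r\cos(\omega_j)X_{l,t-1}-r^2X_{l,t-2}+u_{l,t}.
\]
The system is triangular and satisfies B.1.

By the Yule--Walker equations, the lag-$s$ autocorrelation of such a node tends to $\cos(s\omega_j)$ as $r\uparrow1$. After rescaling, the corresponding $k$ columns of $R_1$ therefore converge in law to independent Gaussian sinusoids, which almost surely span the kernel of $\Pi$. These columns are independent of nodes $1$ and $2$. Rescaling them changes neither the fitted values nor the other two coefficients. The limiting design has full rank almost surely. By the continuous mapping theorem, it is enough to prove strict versions of the two inequalities, with probability at least $2/3$, in the limiting regression.

\smallskip\noindent$\bullet$ {\it The limiting regression.} Let $y=(u_{1,t})_{t\in[n]}$ be the response and $z=(u_{1,t-1})_{t\in[n]}$ its lag. We may replace the column of node $2$ by the vector $x$ with entries
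\[
 x_t=\psi_1X_{1,t-1}+\eta X_{2,t-1}=\sum_{s=1}^{s^*}\psi_su_{1,t-s}+\eta u_{2,t-1}.
\]
If $\hat b$ is the fitted coefficient of $x$, then the fitted interaction coefficient of node $2$ is $(q-1)\eta\hat b$.

Put $S_0=\langle\Pi x,y\rangle$, $V_0=\|\Pi x\|^2$ and $\mu=ES_0$. For large $k$,
\[
 2\mu-EV_0=E\|\Pi y\|^2-E\|\Pi(y-x)\|^2\ge(n-k)-(n-k^2/25+1+n\eta^2)\ge k^2/50 .
\]
Hence $\mu\ge k^2/100$ and $EV_0\le2\mu$. The variance formula for Gaussian quadratic forms gives $\operatorname{var}(S_0)\le2EV_0\le4\mu$.

Similarly, $\langle\Pi z,y\rangle$ has variance at most $2n$. Its mean has modulus at most $k$, because the lag matrix has trace zero and norm one, and $I-\Pi$ has rank $k$. Also $\|\Pi z\|^2\sim\chi^2_{n-k}$ and $n\ge k^2$. By the inequalities of Markov and Chebyshev, for all large $k$ and with probability at least $2/3$,
\[
 V_0\le8\mu,\qquad S_0\ge3\mu/4,\qquad |\langle\Pi z,y\rangle|\le\|\Pi z\|\sqrt\mu/12 .
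\]
Let $x^\perp$ be the component of $\Pi x$ orthogonal to $\Pi z$. On this event, $\|x^\perp\|^2\le8\mu$ and $\langle x^\perp,y\rangle\ge3\mu/4-\sqrt8\,\mu/12>\mu/2$. The Frisch--Waugh formula gives
\[
 \hat b=\frac{\langle x^\perp,y\rangle}{\|x^\perp\|^2}>\frac1{16},
\]
and the squared norm of the fitted values is at least $\hat b\,\langle x^\perp,y\rangle>k^2/3200$. The squared interaction coefficient of node $2$ exceeds $k^2/(25600\,n\min_jg_j)$. Since $\theta_1=0$ and $k\ge q/2$, both claims follow.
\end{proof}

\end{document}
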